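# The Energy Gain of Cell-Free Over-the-Air Federated Learning Saturates at Path-Loss Exponent Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spreading the antennas of a base station over the coverage area reduces the energy of over-the-air federated learning (OTA-FL), but it also loads the antennas unevenly. We ask how much power a cell-free network needs in order to aggregate as accurately as a co-located array. For maximum ratio combining, optimized over all powers and association weights, the error floor is the same for every geometry, and the power needed to approach it is set by a matrix scaling problem. We solve this problem, up to logarithmic factors, for $N$ randomly placed clients and a proportional number of access points. There is a transition at path-loss exponent $\alpha=3$. The energy gain over cellular massive MIMO is of order $N^{\alpha/2-1}$ for $\alpha<3$, but only $\sqrt N$ for every $\alpha\ge3$. For $3<\alpha<4$, a relative excess error $\epsilon=N^{-\theta}$, $0<\theta\le1$, costs power $\epsilon^{-(\alpha-1)/2}$ rather than $\epsilon^{-1}$.

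## I. Introduction

In federated learning, a server repeatedly averages the model updates of many clients. OTA-FL lets the clients transmit together, so that the channel performs the addition [2]. A multi-antenna receiver makes this possible without channel state information (CSI) at the clients, with an error inversely proportional to the number of antennas [3], [4].

Sifaou and Li [1] brought this approach to cell-free massive MIMO, using maximum ratio combining (MRC) over distributed access points (APs). Their convergence bound contains an interference constant $\gamma$ and a noise constant $\kappa$, both of which depend on the AP–client association. Their experiments show a large energy advantage over a single base station. The two architectures, however, need not have the same interference. This suggests a question: *can a cell-free network match the interference level of a co-located array, and how much of its energy advantage is then left?*

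The closest later works optimize a given network. Chen, Björnson and Fischione [5] design transceivers for several levels of AP cooperation and compare them with cellular MIMO numerically. Sarker and Cherkaoui [6] optimize powers and associations for the MRC receiver under privacy constraints, and reach a blockwise local optimum. To our knowledge, no converse over all powers and associations, and no scaling law for the optimal energy, has been obtained.

Several ingredients are known. Statistical weighting of APs is large-scale fading decoding [7], and matrix scaling [9] has been used for power control in [8]. Our scaling problem is an entropic version of random matching with logarithmic cost, whose edge lengths on the line are studied in [11]. Our converse uses test functions in the manner of [10] and a chain argument in the manner of [14]. The relaxed equations of Appendix A also appear in random matrix theory [12].

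This paper makes three contributions.

- For arbitrary gains, we find the error floor and the exact high-SNR power offset.
- For random deployments, we find the growth exponent of this offset for every $\alpha>2$.
- For $\alpha>3$, we prove a converse at polynomially small tolerances, and we match it for $3<\alpha<4$.

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on $\alpha$, $\theta$ and the constant $b_0$ of Assumption 1. We write $X\lessapprox X'$ for $X\le(\log N)^CX'$.

Section II gives the model, and Section III treats arbitrary gains. Section IV states the scaling laws, Section V compares architectures, and Section VI concludes. The scaling laws are proved in the appendices.

## II. System Model

### A. Federated learning

In each channel use, client $n\in[N]$ holds a symbol $x_n$ of its update, normalized so that $\mathbb E|x_n|^2\le1$. The symbols are independent of the current fading and noise. The server needs an unbiased estimate $\hat x$ of $\frac1N\sum_nx_n$. The channel enters the convergence proof of [1, Appendix A] only through the variance of this estimate, which is therefore our criterion.

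### B. Cell-free massive MIMO

There are $L$ APs with $M$ antennas each. The channels $\mathbf h_{n\ell}\sim\mathcal{CN}(\mathbf 0,\beta_{n\ell}\mathbf I_M)$, with $\beta_{n\ell}>0$, are independent and known at the APs. With powers $p_n>0$ and unit-variance Gaussian noise, AP $\ell$ receives
$$\mathbf y_\ell=\sum_n\sqrt{p_n}\,\mathbf h_{n\ell}x_n+\mathbf z_\ell .$$
The server forms
$$\hat x=\sum_\ell\mathbf v_\ell^H\mathbf y_\ell,\qquad \mathbf v_\ell=\frac1{NM}\sum_n\frac{t_{n\ell}}{\sqrt{p_n}\,\beta_{n\ell}}\mathbf h_{n\ell},\qquad\sum_\ell t_{n\ell}=1.\tag{1}$$
The last condition is unbiasedness. The powers and the real weights $t_{n\ell}$ may depend arbitrarily on all the gains. The receiver of [1] uses equal powers, with $t_{n\ell}$ proportional to $\beta_{n\ell}$ on the cluster of client $n$ and zero elsewhere.

Jointly circular Gaussian scalars satisfy $\operatorname{var}(v^*y)=\mathbb E|v|^2\,\mathbb E|y|^2$. Applying this at each antenna, conditionally on the symbols, gives the worst-case error
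$$\mathcal E(\mathbf p,\mathbf t)=\frac1{MN^2}\sum_{n,\ell}\frac{t_{n\ell}^2(1+I_\ell)}{p_n\beta_{n\ell}},\qquad I_\ell=\sum_np_n\beta_{n\ell}.\tag{2}$$

## III. Optimal OTA-FL over Cell-Free Massive MIMO

Let $b=N/L$ and $\bar p=\frac1N\sum_np_n$. Define the excess error and the required power by
$$\Delta(\mathbf p)=LM\min_{\mathbf t}\mathcal E(\mathbf p,\mathbf t)-1,\qquad P(\epsilon)=\inf\{\bar p:\Delta(\mathbf p)\le\epsilon\}.$$

A *scaling* is a matrix $\pi_{n\ell}=p_n\beta_{n\ell}w_\ell$ with positive factors. By Sinkhorn's theorem [9], exactly one scaling $\pi^*_{n\ell}=p_n^*\beta_{n\ell}w_\ell^*$ has row sums $1$ and column sums $b$.

Scalings whose marginals tend to these values converge to $\pi^*$. Indeed, for any limit point $\pi$, the matrix $(\pi_{n\ell}/\beta_{n\ell})$ has rank one and no zero row or column, so $\pi$ is a scaling.

Define the *power offset*
$$\Omega=\frac1{N^2}\sum_np^*_n\sum_\ell w_\ell^*=\frac1{N^2}\sum_{n,\ell}\frac{\pi^*_{n\ell}}{\beta_{n\ell}}.$$

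**Theorem 1.** *For any gains, $\mathcal E>1/(LM)$. The design $\mathbf p\propto\mathbf p^*$, $\mathbf t=\pi^*$ has error*
$$\mathcal E=\frac1{LM}\Big(1+\frac\Omega{\bar p}\Big).$$
*Moreover, $\epsilon P(\epsilon)\le\Omega$ for all $\epsilon>0$, and $\epsilon P(\epsilon)\to\Omega$ as $\epsilon\to0$.*

*Proof.* Given $\mathbf p$, put $w_\ell=b/(1+I_\ell)$. The scaling $\pi_{n\ell}=p_n\beta_{n\ell}w_\ell$ has column sums $b-w_\ell$. Let $q_n$ be its row sums. By Cauchy–Schwarz, (2) is minimized at $t_{n\ell}=\pi_{n\ell}/q_n$, where $LM\mathcal E=\frac1N\sum_n1/q_n$. Since $\sum_n(1-q_n)=\sum_\ell w_\ell$,
$$\Delta(\mathbf p)=\frac1N\sum_n\frac{(1-q_n)^2}{q_n}+\frac1N\sum_\ell w_\ell>0.\tag{3}$$
Substituting the stated design into (2) gives its error, and hence $\epsilon P(\epsilon)\le\Omega$.

If $\Delta(\mathbf p)\le\epsilon\to0$, then (3) forces the marginals to converge, so $\pi\to\pi^*$. Also by (3), $\epsilon\bar p\ge N^{-2}\sum\pi_{n\ell}/\beta_{n\ell}$, and the right side tends to $\Omega$. ∎

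Thus every geometry can reach the floor $1/(LM)$ of a co-located array. Once the interference is minimal, $\Omega$ plays the role of the noise constant $\kappa$ of [1].

**Remark 1.** In this design $\mathbf v_\ell=\frac{w^*_\ell}{NM}\sum_n\sqrt{p_n^*}\,\mathbf h_{n\ell}$, so each AP needs only a sum channel. As in [4], one pilot symbol shared by all clients provides it. If the noisy pilot observation replaces the sum channel, the error is $\frac1{MN^2}\sum_\ell(b+w_\ell^*)^2$. For a fixed network this equals $\frac1{LM}(1+2\Omega/\bar p+O(\bar p^{-2}))$.

## IV. Energy Analysis

### A. Preliminaries

**Assumption 1.** The clients and APs are independent uniform points on a square torus of side $R=\sqrt N$, and $1/b_0\le b\le b_0$. The gain at distance $d_{n\ell}$ is $\beta_{n\ell}=(1+d_{n\ell})^{-\alpha}$, with $\alpha>2$.

We use two standard inequalities [13] for a function $X$ of $K$ independent variables.

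- *Efron–Stein:* if $X^{(k)}$ does not depend on the $k$-th variable, then $\operatorname{var}X\le\sum_k\mathbb E(X-X^{(k)})^2$.
- *McDiarmid:* if changing one variable changes $X$ by at most $D$, then $\Pr(X\le\mathbb EX-s)\le e^{-2s^2/(KD^2)}$.

### B. Scaling results

**Theorem 2.** *Under Assumption 1:*

1. *If $\alpha<3$, then $c\le\mathbb E\Omega\le C$.*
2. *If $\alpha=3$, then $c\le\mathbb E\Omega\le C\log^2N$.*
3. *If $\alpha>3$, then $\mathbb E\Omega\le CN^{(\alpha-3)/2}$, and $\Omega\gtrapprox N^{(\alpha-3)/2}$ with probability at least $1-1/N$.*

For $\alpha<3$, it follows that $\mathbb EP(\epsilon)\le C/\epsilon$, whatever the size of the network. The next theorem shows that for $\alpha>3$ a penalty appears well before the high-SNR limit.

**Theorem 3.** *Under Assumption 1, let $\alpha>3$ and $\epsilon=N^{-\theta}$, with $\theta\in(0,1]$ fixed.*

1. *With probability at least $1-1/N$, $P(\epsilon)\gtrapprox\epsilon^{-(\alpha-1)/2}$.*
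2. *If $\alpha<4$ or $\theta=1$, then $\mathbb EP(\epsilon)\lessapprox\epsilon^{-(\alpha-1)/2}$.*

A heuristic explains the exponents. A square of side $r$ has a surplus or deficit of about $r$ clients, which must be balanced by APs elsewhere. At equal powers, its links of length about $r$ carry a load of only $r^{4-\alpha}$. For $\alpha>3$, the powers must therefore supply a factor $r^{\alpha-3}$. By (3), imbalances can be ignored only beyond $r=\epsilon^{-1/2}$, and the noise costs a further factor $1/\epsilon$.

**Remark 2.** For $\alpha>3$, the optimal association is long-ranged. The mean weight that a client places on APs farther than $r$ is $1/r$, up to logarithmic factors (Lemmas 3 and 4). The mean total gain of those APs is only of order $r^{2-\alpha}$.

## V. Comparison with Cellular Massive MIMO

Place all $LM$ antennas at one point, so that $\beta_{n\ell}=\beta_n$. Then $\pi^*_{n\ell}=1/L$ and $\Omega_{\rm cell}=N^{-2}\sum_n1/\beta_n$, whose mean is of order $N^{\alpha/2-1}$. By Theorem 1, the ratio of offsets is the energy gain at equal, high accuracy. Theorem 2 now gives the following.

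**Corollary 1.** *The gain $\mathbb E\Omega_{\rm cell}/\mathbb E\Omega$ is of order $N^{\alpha/2-1}$ for $2<\alpha<3$. For every $\alpha\ge3$, it is $\sqrt N$ up to logarithmic factors.*

The saturation is caused by randomness. If $L=N$ and the clients and APs form two unit square lattices, the gain matrix has constant marginals. Then $\Omega$ is of order one, and the gain is of order $N^{\alpha/2-1}$ for all $\alpha>2$. At the urban microcell exponent $\alpha=3.67$ used in [5], a lattice gains $N^{0.835}$, while a random deployment gains $N^{0.5}$.

## VI. Conclusion

With MRC, a cell-free network can always reach the accuracy of a co-located array. In a random deployment, the power offset is bounded for $\alpha<3$ and grows polynomially for $\alpha>3$.

We have not removed the logarithmic gaps, and achievability in Theorem 3 remains open when $\alpha\ge4$ and $\theta<1$. The converses concern the receivers (1) with uncorrelated fading and no shadowing. They do not cover MMSE combining.

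## Appendix A: Proof of Theorem 2

The AM–GM and log-sum inequalities give
$$\Omega\ge\frac LN\exp\Big(\frac1N\sum\pi^*_{n\ell}\log\frac{\pi_{n\ell}^*}{\beta_{n\ell}}\Big)\ge\frac L{\sum\beta_{n\ell}}.$$
Since $\mathbb E\sum\beta_{n\ell}\le CL$, Jensen's inequality yields $\mathbb E\Omega\ge c$. The lower bound for $\alpha>3$ follows from $\Omega\ge\epsilon P(\epsilon)$ and Theorem 3(1) with $\theta=1$, proved in Appendix B. Here we prove the upper bounds.

Call clients and APs *nodes*. Put $(a_i,\sigma_i)=(1,1)$ for a client and $(a_i,\sigma_i)=(b,-1)$ for an AP. For $\lambda\ge0$, define
$$\Phi_\lambda(\mathbf u)=\sum_{n,\ell}\beta_{n\ell}e^{u_n+u_\ell}+\sum_i(\lambda e^{u_i}-a_iu_i).$$
For $\lambda>0$, this function is coercive with positive definite Hessian. Its minimizer is smooth in $\lambda$ and satisfies
$$\sum_j\pi_{ij}+m_i=a_i,\qquad m_i=\lambda e^{u_i},\tag{4}$$
where $\pi_{ij}=\beta_{ij}e^{u_i+u_j}$ for nodes of opposite types and $\pi_{ij}=0$ otherwise.

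We call $m_i$ the slack. By (4), the clients and the APs have the same total slack. Put
$$S=\sum_im_i,\qquad Z(\lambda)=\frac S{N\lambda},\qquad Y(\lambda)=\mathbb EZ(\lambda).$$
Delete node $k$, keep the other $a_i$, and denote the new solution by primes, with $m_k'=0$. Define
$$D_k=\sum_i|m_i-m_i'|,\qquad V(\lambda)=\frac1N\sum_k\mathbb ED_k^2 .$$

**Lemma 1.** *$D_k\le a_k$, and hence $V\le C$.*

*Proof.* For $i\ne k$,
$$\sum_{j\ne k}(\pi_{ij}-\pi'_{ij})+m_i-m_i'=-\pi_{ik}.$$
Let $\phi_i=\sigma_i(u_i-u_i')$. Multiply by $\sigma_i\operatorname{sgn}\phi_i$ and sum over $i\neq k$. Link $(n,\ell)$ contributes $(\pi_{n\ell}-\pi'_{n\ell})(\operatorname{sgn}\phi_n-\operatorname{sgn}\phi_\ell)$. This is nonnegative, because $\pi_{n\ell}/\pi_{n\ell}'=e^{\phi_n-\phi_\ell}$. Hence $\sum_{i\ne k}|m_i-m_i'|\le\sum_i\pi_{ik}=a_k-m_k$. ∎

For $1\le r\le R$, the *$r$-partition* divides the torus into $\lfloor R/r\rfloor^2$ equal squares. Let $S_Q^+$ and $S_Q^-$ be the total client and AP slacks in square $Q$. By translation invariance, they all have the same mean $\mu$, which is of order $\lambda Yr^2$. By Efron–Stein,
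$$\sum_Q\big(\operatorname{var}S_Q^++\operatorname{var}S_Q^-\big)\le NV,\qquad\operatorname{var}S\le NV.\tag{5}$$

**Lemma 2.** *We have $0\le-\frac{dZ}{d\lambda}\le CR^{\alpha-2}$. For $1\le r\le R$,*
$$-\frac{dY}{d\lambda}\le C\Big(r^{\alpha-2}+\frac V{\lambda^3Yr^2}\Big).\tag{6}$$
*Moreover,*
$$\mathbb EZ(0+)^2\le C\Big(Y^2+\frac V{N\lambda^2}+\lambda^2R^{2\alpha-4}\Big).\tag{7}$$

*Proof.* Let $\dot u_i=\lambda\,du_i/d\lambda$ and $W=-\sum_im_i\dot u_i=-N\lambda^2\,dZ/d\lambda$. Differentiating (4), multiplying by $\dot u_i$ and summing gives
$$W=\sum_{n,\ell}\pi_{n\ell}(\dot u_n+\dot u_\ell)^2+\sum_im_i\dot u_i^2\ge0.\tag{8}$$

Inside a square $Q$ we have $\pi_{n\ell}\ge m_nm_\ell/K$, with $K=C\lambda^2r^\alpha$. Let $y_\pm$ be the $m$-weighted means of $-\dot u$ over its clients and over its APs, taken as zero for an empty set. Write $W=2W-W$, use (8) for the second term, and drop the links between squares. By Jensen's inequality,
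$$W\le\sum_Q\Big[\sum_\pm S_Q^\pm(2y_\pm-y_\pm^2)-\frac{G^2}K(y_++y_-)^2\Big],\qquad G=\sqrt{S_Q^+S_Q^-}.$$
Completing squares gives
$$2G(y_++y_-)-\frac{G^2}K(y_++y_-)^2\le K,$$
$$2(S_Q^\pm-G)y_\pm-S^\pm_Qy_\pm^2\le\Big(\sqrt{S_Q^+}-\sqrt{S_Q^-}\Big)^2.$$
Therefore
$$W\le\sum_Q\Big[K+2\Big(\sqrt{S_Q^+}-\sqrt{S_Q^-}\Big)^2\Big].$$

For $r=R$ the two slacks are equal, which proves the first claim. That claim also permits differentiation under the expectation. For general $r$, use $(\sqrt s-\sqrt\mu)^2\le(s-\mu)^2/\mu$ and (5) to obtain (6). Finally, $Z(0+)\le Z(\lambda)+C\lambda R^{\alpha-2}$, and (5) gives (7). ∎

Put $\lambda_r=r^{-(\alpha-1)/2}$ and $y(r)=Y(\lambda_r)$. Then $y$ is nondecreasing, $y(1)\le2$, and (6) gives
$$r\,\frac{dy}{dr}\le C\big(r^{(\alpha-3)/2}+r^{\alpha-3}/y\big).$$
Let $A(r)=1+\int_1^rs^{(\alpha-5)/2}ds$. Multiplying by $2y/r$ and integrating gives $y^2\le CyA+CA^2$. Thus
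$$Y(\lambda_r)\le CA(r),\qquad1\le r\le R.\tag{9}$$

As $\lambda\downarrow0$, $Z$ stays bounded, so the slacks vanish and $\pi\to\pi^*$. Since $Z^2/4=N^{-2}\sum\pi_{n\ell}/\beta_{n\ell}$, we get $Z(0+)^2=4\Omega$. Taking $\lambda=\lambda_R$ in (7) yields
$$\mathbb E\Omega\le C\big(A(R)^2+R^{\alpha-3}\big),$$
which gives all three upper bounds. ∎

## Appendix B: Proof of Theorem 3(1)

Let $\alpha>3$ and $\Lambda=\alpha\log(1+R)$, so that $e^{-\Lambda}\le\beta_{n\ell}\le1$. The function $\Phi_0$ is minimized at $\mathbf u^*=(\log\mathbf p^*,\log\mathbf w^*)$, and it is unchanged by adding a multiple of $\boldsymbol\sigma$ to its argument. Define
$$g(\lambda)=\frac{\min\Phi_\lambda-\min\Phi_0}N,\qquad T(r)=\frac1N\,\mathbb E\sum_{d_{n\ell}>r}\pi^*_{n\ell}.$$

We have $g(0+)=0$ and $dg/d\lambda=Z$. Hence $\bar g(\lambda):=\mathbb Eg(\lambda)=\int_0^\lambda Y\ge\lambda Y(\lambda)$. By (9) and the bound on $\mathbb EZ(0+)^2$, we have $Y(\lambda)\le C\lambda^{-(\alpha-3)/(\alpha-1)}$ for all $\lambda\le1$. It follows that $\bar g(\lambda_r)\le C/r$.

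**Lemma 3.** *For $\lambda>0$ and $1\le r\le R$,*
$$T(r)\le2\bar g(\lambda)+C\lambda^{-2}r^{-\alpha}\big(1+\bar g(\lambda)^2r^2\big).\tag{10}$$
*In particular, $T(r)\le C/r$.*

*Proof.* Let $\mathbf u$ and $\pi$ solve (4). Then
$$Ng\ge\Phi_0(\mathbf u)-\Phi_0(\mathbf u^*)=\sum\Big(\pi-\pi^*-\pi^*\log\frac\pi{\pi^*}\Big)\ge\sum\big(\sqrt\pi-\sqrt{\pi^*}\big)^2.$$
Since $\pi^*\le2\pi+2(\sqrt\pi-\sqrt{\pi^*})^2$, it suffices to bound the long links of $\pi$.

A link with length in $(s,2s]$ has $\pi_{n\ell}\le\lambda^{-2}s^{-\alpha}m_nm_\ell$. It joins squares of the $s$-partition that are a bounded number of steps apart. By (5), the expected total weight of such links is at most
$$C\lambda^{-2}s^{-\alpha}\sum_{Q,\pm}\mathbb E(S_Q^\pm)^2\le CN\lambda^{-2}s^{-\alpha}(1+\lambda^2Y^2s^2).$$
Summing over $s=2^jr\le R$ proves (10). The choice $\lambda=\lambda_r$ gives the last claim. ∎

**Lemma 4.** *For $1\le r\le R/\log^2N$, we have $T(r)\ge c/(r\log^2N)$.*

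*Proof.* Fix $1\le s\le R$. On each square $Q$ of the $s$-partition, in coordinates rescaled to $[0,1]^2$, let $f_Q(\xi)=\sin(2\pi\xi_1)\sin(\pi\xi_2)$. Set $f_Q=0$ elsewhere. The reflection $\xi_1\mapsto1-\xi_1$ reverses the sign of $f_Q$.

Call a client in $Q$ *active* if $|f_Q|\ge1/2$ at its position, and let $N_Q$ be the number of active clients in $Q$. Condition on the APs, on the inactive clients, and on each active position up to reflection. The signs of $f_Q$ at the active clients are then independent and fair.

Generate these signs by ordering the active clients of $Q$ uniformly at random and making the first $B_Q\sim\mathrm{Bin}(N_Q,1/2)$ positive. Construct a second deployment from the same orderings and independent copies $B_Q'$. Both deployments satisfy Assumption 1. They differ in $k=\sum_Q|B_Q-B_Q'|$ clients, and
$$\mathbb Ek\ge c\sum_Q\mathbb E\sqrt{N_Q}\ge cN/s.$$

Let $\pi$ and $\pi'$ be their exact scalings. These have the same marginals, so the scaling factors cancel in the equality below:
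$$\sum\frac{(\pi-\pi')^2}{\pi+\pi'}\le\sum(\pi-\pi')\log\frac\pi{\pi'}=\sum(\pi-\pi')\log\frac\beta{\beta'}\le2k\Lambda.\tag{11}$$

Put $f=\sum_Q\operatorname{sgn}(B_Q-B_Q')f_Q$. Let $G_{n\ell}$ be the value of $f$ at client $n$ minus its value at AP $\ell$, and define $G'_{n\ell}$ likewise in the second deployment. Equality of the marginals gives
$$k\le\sum(\pi G-\pi'G').$$
Let $\mathcal D=\sum(\pi G^2+\pi'G'^2)$. By Cauchy–Schwarz, the $k$ moved clients contribute at most $\sqrt{2k\mathcal D}$ to this sum. The others have $G=G'$, and by (11) they contribute at most $\sqrt{2k\Lambda\mathcal D}$. Hence $\mathcal D\ge ck/\log N$.

Since $G_{n\ell}^2\le C\min(1,d_{n\ell}^2/s^2)$, and similarly for $G'$, taking expectations gives, for $r\le s$,
$$\frac c{s\log N}\le\frac2{s^2}\int_0^sx\,T(x)\,dx\le\frac{Cr}{s^2}+T(r).$$
The last step uses Lemma 3 and $T\le1$. Choose $s=C_1r\log N$ with $C_1$ large. ∎

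We now relate $g$ to an arbitrary design. Suppose $\Delta(\mathbf p)\le\epsilon\le1$. Take $w_\ell$ and $q_n$ as in (3), and put $\mathbf u=(\log\mathbf p,\log\mathbf w)$.

Both $u_\ell$ and $u^*_\ell$ vary by at most $\Lambda$ across APs. After shifting $\mathbf u^*$ along $\boldsymbol\sigma$, we therefore have $|u_\ell-u_\ell^*|\le\Lambda$. This implies $|u_n-u_n^*-\log q_n|\le\Lambda$. The gradient of $\Phi_0$ at $\mathbf u$ has entries $q_n-1$ and $-w_\ell$, so convexity gives
$$\Phi_0(\mathbf u)-\Phi_0(\mathbf u^*)\le\sum_n(q_n-1)\log q_n+\Lambda\sum_n|q_n-1|+\Lambda\sum_\ell w_\ell.$$

By (3) and $\sum q_n\le N$, we have $\sum w_\ell\le N\epsilon$ and $\sum|q_n-1|\le N\sqrt\epsilon$. Also,
$$(q-1)\log q\le(1-q)^2/q+|q-1|\log N\qquad(0<q\le N).$$
Thus $\Phi_0(\mathbf u)-\Phi_0(\mathbf u^*)\le CN\sqrt\epsilon\log N$. Shift $\mathbf u$ along $\boldsymbol\sigma$ so that $\sum_ie^{u_i}=2(\sum p_n\sum w_\ell)^{1/2}$, and evaluate $\Phi_\lambda$ there. Taking the infimum over $\mathbf p$ yields
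$$g(\lambda)\le C\sqrt\epsilon\log N+2\lambda\sqrt{\epsilon P(\epsilon)}.\tag{12}$$

Take $r=\epsilon^{-1/2}/\log^4N$ and $\lambda=C_2\lambda_r\log N$, with $C_2$ large. If $\bar g(\lambda)\le1/r$, the second term of (10) is at most half the lower bound in Lemma 4. So in all cases
$$\bar g(\lambda)\ge\frac c{r\log^2N}=c\sqrt\epsilon\log^2N.$$

Moving node $i$ changes each of $\min\Phi_\lambda$ and $\min\Phi_0$ by at most $a_i\Lambda$, as one sees by lowering $u_i$ by $\Lambda$. Since $\epsilon\ge1/N$, McDiarmid's inequality gives $g\ge\bar g/2$ with probability at least $1-e^{-c\log^2N}$. On this event, (12) implies
$$\epsilon P(\epsilon)\ge c\,r^{\alpha-3}/\log^6N\gtrapprox\epsilon^{-(\alpha-3)/2}.\qquad∎$$

## Appendix C: Proof of Theorem 3(2)

The case $\theta=1$ follows from Theorems 1 and 2. Let $3<\alpha<4$, $\theta<1$ and $\delta=c_0\sqrt\epsilon$, with $c_0$ a small constant. We allow every marginal to move by a fraction $\delta$, by minimizing
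$$\Phi_0(\mathbf u)+\lambda\sum_ie^{u_i-\sigma_i\zeta}+\delta\Lambda\sum_ia_i\log\cosh(u_i/\Lambda)$$
over $\mathbf u$ and $\zeta\in\mathbb R$. The Hessian is positive definite. The function is coercive, even with one node deleted, because $\delta N\to\infty$. With $\tilde u_i=u_i-\sigma_i\zeta$ and $m_i=\lambda e^{\tilde u_i}$, the minimizer satisfies
$$\sum_j\pi_{ij}+m_i=a_i\big(1-\delta\tanh(u_i/\Lambda)\big),\qquad\sum_i\sigma_im_i=0.\tag{13}$$

Define $S,Z,Y,D_k,V$ as before. Lemma 2 still holds, with $\tilde{\mathbf u}$ in place of $\mathbf u$ in its proof. Indeed, (13) implies $\sum_i\sigma_ia_i\tanh(u_i/\Lambda)=0$ for every $\lambda$. The right side of (8) therefore only gains the nonnegative term $\frac\delta\Lambda\sum_i a_i\operatorname{sech}^2(u_i/\Lambda)\,\dot u_i^2$.

The benefit is that a deleted node is now absorbed mostly by the marginals, rather than by the slacks.

**Lemma 5.** *For $1/N\le\lambda\le1$, we have $V\le C$ and $V\lessapprox\lambda Y/\delta$.*

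*Proof.* By symmetry, let the deleted node $k$ be a client.

*Step 1: the difference equations.* In both networks, (13) gives $cN^{-2}\le e^{\tilde u_i}\le CN$. It also gives $\delta|\sum_i\sigma_ia_i\tanh(u_i/\Lambda)|\le a_k$, which forces $|\zeta|\le C\Lambda$. Thus $|u_i|,|u_i'|\le C\Lambda$.

Put $\phi_i=\sigma_i(u_i-u_i')$. Introduce an extra index $o$, with $\phi_o=\zeta-\zeta'$, $\pi_{io}=m_i$ and $\pi'_{io}=m_i'$. Define $J_{ij}=\sigma_i(\pi_{ij}-\pi'_{ij})$, also for $j=o$. This quantity is antisymmetric between nodes, has the sign of $\phi_i-\phi_j$, and satisfies
$$\pi_{ij}\big(1-e^{\phi_j-\phi_i}\big)\le J_{ij}\le\pi_{ij}\big(e^{\phi_i-\phi_j}-1\big).\tag{14}$$
Subtracting the two versions of (13) gives, for nodes $i\ne k$,
$$\sum_{j\ne k,o}J_{ij}+J_{io}+\tau_i\phi_i=\pi_{ik},\qquad\sum_{i\ne k}J_{io}=-m_k,\tag{15}$$
where $\tau_i\ge\tau:=c\delta/\Lambda$ by the mean value theorem.

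The second equation shows that $\min_i\phi_i<\phi_o$. The first, applied at a minimizing node, then shows that all $\phi_i\ge0$, and so $\phi_o\ge0$.

Let $F=\sum_i(J_{io})_+$, so that $D_k=2m_k+2F$. Summing (15) over $\{i:\phi_i>\phi_o\}$ gives $F\le\sum_i\pi_{ik}$. Hence $D_k\le C$ and $V\le C$.

*Step 2: a linear bound.* Define a matrix $\mathbf H$, which does not depend on $k$, by
$$(\mathbf HU)_i=\sum_{j\ne o}\pi_{ij}(U_i-U_j)+(m_i+\tau)U_i .$$
It is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. So $\boldsymbol\psi=\mathbf H^{-1}\mathbf m$ is nonnegative. Summing the equations $\mathbf H\boldsymbol\psi=\mathbf m$ gives $\tau\sum_i\psi_i\le S$.

Let $U_i=(e^{\phi_i-\phi_o}-1)_+$, $U_k=0$ and $\phi_{\max}=\max_i\phi_i$. We claim that
$$(\mathbf HU)_i\le2e^{\phi_{\max}}\pi_{ik}.$$
Where $U_i=0$, the left side is nonpositive. Where $U_i>0$, multiply (15) by $e^{\phi_i-\phi_o}$, and use (14) and $\phi_ie^{\phi_i-\phi_o}\ge U_i$. It follows that
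$$F\le\mathbf m^TU=\boldsymbol\psi^T\mathbf HU\le2e^{\phi_{\max}}\sum_i\psi_i\pi_{ik}.\tag{16}$$

*Step 3: bounding $\phi_{\max}$.* Let $\mathcal G$ be the event that every square of the $(\log N)$-partition contains between $2$ and $C\log^2N$ nodes of each type. Then $\Pr(\mathcal G^c)\le e^{-c\log^2N}$. On $\mathcal G$, every node has total gain $\sum_j\beta_{ij}\lessapprox1$. We show that $e^{\phi_{\max}}\lessapprox1$ on $\mathcal G$.

Let $\chi_i=\min(\phi_i,1)$. Multiply the first equation of (15) by $\chi_i$, sum, and use the second. By (14), $|J_{ij}|\ge\frac12\pi_{ij}|\chi_i-\chi_j|$. Hence, with node $k$ omitted,
$$\sum_{n,\ell}\pi_{n\ell}(\chi_n-\chi_\ell)^2+\tau\sum_i\chi_i^2\le C.\tag{17}$$

For a client $n$ and an AP $\ell$ in the same square, (13) gives
$$e^{-u_n-u_\ell}\le C\Big(\lambda+\sum_{\ell'}\beta_{n\ell'}e^{\tilde u_{\ell'}}\Big)\Big(\lambda+\sum_{n'}\beta_{n'\ell}e^{\tilde u_{n'}}\Big)\lessapprox1.\tag{18}$$
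For the last step, expand the product and use that the slacks and the marginals of $\pi$ are bounded. The double sum is handled by
$$\beta_{n\ell'}\beta_{n'\ell}\le2^\alpha\beta_{n\ell}^{-1}\beta_{n'\ell'}(\beta_{n\ell'}+\beta_{n'\ell}),$$
which follows from the triangle inequality.

Choose a client $n_Q\ne k$ and an AP $\ell_Q$ in each square. Let $d_{QQ'}$ be the distance between the centers of two squares. By (18),
$$\pi_{n_Q\ell_Q}\gtrapprox1,\qquad\pi_{n_Q\ell_{Q'}}\,\pi_{n_{Q'}\ell_Q}\gtrapprox(1+d_{QQ'})^{-2\alpha}.$$
So at least one of the two cross links has weight $\gtrapprox(1+d_{QQ'})^{-\alpha}$.

Let node $i_0$ attain $\phi_{\max}$, and let $\chi_Q$ be the value of $\chi$ at the chosen node of $Q$ with the same type as $i_0$. Connect $\chi_Q$ to $\chi_{Q'}$ through the heavier cross link and one link inside a square. Then (17) gives
$$\sum_{Q,Q'}(1+d_{QQ'})^{-\alpha}(\chi_Q-\chi_{Q'})^2\lessapprox1.$$

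Let $\bar\chi_j$ be the mean of $\chi_Q$ over the squares within $2^j$ steps of $i_0$. There are order $4^j$ such squares, until they cover the torus. Jensen's inequality gives
$$|\bar\chi_j-\bar\chi_{j+1}|^2\lessapprox2^{j(\alpha-4)}.$$
By (17), the mean over the whole torus is $\lessapprox(\delta N)^{-1/2}$. Since $\alpha<4$, the increments decay geometrically, so $\bar\chi_j<1$ for some $j$ with $2^j\lessapprox1$.

Thus some node of the same type as $i_0$, at distance $d\lessapprox1$ from it, has $\phi<1$. The gains of these two nodes differ by factors of at most $(1+d)^\alpha$. By (13), their values of $\phi$ differ by at most $2\alpha\log(1+d)+2$. Hence $e^{\phi_{\max}}\lessapprox1$.

*Step 4: summation.* On $\mathcal G$, summing (16) over $k$ gives $\sum_kD_k\lessapprox S/\delta$. Since $D_k\le C$ always,
$$V\lessapprox\lambda Y/\delta+\Pr(\mathcal G^c).$$
The last term is negligible, because $\lambda Y\ge cN^{-3}$. ∎

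Since $V\le C$, the proof of (9) gives $Y\le C\delta^{(3-\alpha)/2}$ at $\lambda=\delta^{(\alpha-1)/2}$. Let $\lambda$ decrease from this value to $\lambda_*=(\delta R^\alpha)^{-1/2}\ge1/N$. Apply (6) with $r=(\delta\lambda^2)^{-1/\alpha}\in[1/\delta,R]$. By Lemma 5,
$$-\frac{dY}{d\lambda}\lessapprox(\delta\lambda^2)^{-(\alpha-2)/\alpha}.$$
The right side is integrable at zero because $\alpha<4$. Integrating gives $Y(\lambda_*)\lessapprox\delta^{(3-\alpha)/2}$. Moreover,
$$\frac1{\delta N\lambda_*}=\lambda_*R^{\alpha-2}\le\delta^{(3-\alpha)/2}.$$
So (7) and Lemma 5, applied at $\lambda_*$, yield
$$\mathbb EZ(0+)^2\lessapprox\delta^{3-\alpha}.\tag{19}$$

It remains to construct the design. For each deployment, take $\lambda$ so small that $m_i\le\delta a_i$ for all $i$. Then $\pi$ has row sums $\rho_n$ and column sums $b\nu_\ell$, with $\rho_n,\nu_\ell\in[1-2\delta,1+2\delta]$. Set
$$K=Z(0+)/\delta^2,\qquad p_n=Ke^{\tilde u_n},\qquad t_{n\ell}=\pi_{n\ell}/\rho_n.$$
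Substituting into (2), and using $\sum\pi_{n\ell}/\rho_n=\sum\pi_{n\ell}/\nu_\ell=N$, gives
$$LM\mathcal E-1=\frac1N\sum_{n,\ell}\frac{\pi_{n\ell}}{\nu_\ell}\Big(\frac{\nu_\ell}{\rho_n}-1\Big)^2+\frac1{NbK}\sum_{n,\ell}\frac{\pi_{n\ell}\,e^{\tilde u_\ell}}{\rho_n^2}\le C\delta^2.$$
This is at most $\epsilon$ when $c_0$ is small. The mean power is at most $Z(0+)^2/\delta^2$, so (19) gives
$$\mathbb EP(\epsilon)\lessapprox\delta^{1-\alpha}\le C\epsilon^{-(\alpha-1)/2}.\qquad∎$$

## References

[1] H. Sifaou and G. Y. Li, "Over-the-air federated learning over scalable cell-free massive MIMO," arXiv:2212.06482.

[2] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[3] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, 2021.

[4] X. Wei, C. Shen, J. Yang, and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," arXiv:2210.09881.

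[5] C. Chen, E. Björnson, and C. Fischione, "Over-the-air computation in cell-free massive MIMO systems," arXiv:2409.00517.

[6] M. Sarker and S. Cherkaoui, "Privacy-preserving over-the-air federated learning over cell-free massive MIMO system with user-centric clustering," arXiv:2610.37424.

[7] E. Nayebi, A. Ashikhmin, T. L. Marzetta, and B. D. Rao, "Performance of cell-free massive MIMO systems with MMSE and LSFD receivers," in *Proc. Asilomar Conf.*, 2016.

[8] C. W. Tan, S. Friedland, and S. H. Low, "Nonnegative matrix inequalities and their application to nonconvex power control optimization," *SIAM J. Matrix Anal. Appl.*, 2011.

[9] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, 1967.

[10] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[11] A. E. Holroyd, S. Janson, and J. Wästlund, "Minimal matchings of point processes," arXiv:2012.07129.

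[12] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, 2007.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.
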